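# Efficient Inference for Optimal Dynamic Treatment Rules at Exceptional Laws

Claude

*Autonomous unpublished manuscript*

Consider a study in which each of $n$ independent subjects is treated at $K$ time points, covariates are recorded before each treatment, and an outcome is measured at the end. A sequential multiple assignment randomized trial (SMART) is the leading example. A dynamic rule chooses each treatment from the earlier treatments and a user-specified summary $V$ of the covariates. The target is the mean outcome under the best such rule. The data distribution is called *exceptional* if, with positive probability, the two treatments available at some time are equally good. This happens whenever a treatment has no effect in some stratum of positive probability.

Luedtke and van der Laan (2018), hereafter LvdL, treat two time points and nonexceptional laws. Their Theorem 22.2 shows that the target is pathwise differentiable, with the influence curve of the optimal rule treated as known. Their Theorems 22.4 and 22.5 give an efficient estimator under margin and rate conditions. At exceptional laws, differentiability in the nonparametric model generally fails. Several methods, reviewed in Sect. 7, still give valid confidence intervals there. The closest optimality result that we know, due to Xu and Guo (2025), concerns one time point and a class of asymptotically linear estimators.

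In this paper we give the efficiency theory at exceptional laws, for any number of time points and any nested summaries $V$. We show that the margin condition, which LvdL use to bound a remainder, restores pathwise differentiability at *every* law once it is made part of the model, and we identify the efficient influence curve. That curve need not belong to any optimal rule, even a randomized one, and its variance can be smaller than that of every such rule by an arbitrarily large factor. In the model without a margin condition we find a second sharp bound, which governs all locally valid lower confidence limits.

We then construct estimators that attain the two bounds. They require neither convergence of the plug-in rule nor knowledge of the margin exponents. In a SMART they need only margin and rate conditions of the form used by LvdL, with an arbitrarily slowly growing extra factor for the first bound. That factor is unnecessary when the rules may use the whole history.

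## 1 The Estimation Problem When Treatments May Be Tied

We observe $n$ i.i.d. copies of
$$O=(L_1,A_1,\dots,L_K,A_K,Y)\sim P,$$
with Euclidean covariates $L_k$ and $A_k\in\{0,1,\dagger\}$. The value $\dagger$ means censored. After censoring, all later treatments are $\dagger$ and all other later variables are zero. Let $X_k$ be the history preceding $A_k$, let $X_{K+1}=O$, and let $g_k(a\mid X_k)=P(A_k=a\mid X_k)$.

The model $\mathcal M$ consists of the laws with $|Y|\le1$ and with $g_k(0\mid X_k),g_k(1\mid X_k)\ge\delta>0$ on uncensored histories. All results also hold if $g$ is further restricted. By a SMART we mean that $g$ is known. We write $Pu=\int u\,dP$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$.

Let $V_k$ be a Euclidean function of $X_k$. As in LvdL, $V_{k-1}$ is a function of $V_k$. Put $H_k=(A_1,\dots,A_{k-1},V_k)$. A rule $d$ is a sequence of measurable maps $d_k(H_k)\in\{0,1\}$. Define
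$$I_{d,k}=\prod_{j\le k}1\{A_j=d_j(H_j)\},\qquad W_k=\prod_{j\le k}\frac{1\{A_j\ne\dagger\}}{g_j(A_j\mid X_j)},$$
and drop the index when $k=K$. The $g$-computation mean under $d$ and the target parameter are
$$\Psi_d(P)=E[I_dWY],\qquad \psi=\Psi(P)=\sup_d\Psi_d(P).$$

The blip functions $\tau_k$ and a rule $d^*$ are defined backward in time by
$$s_k=(1\{A_k=1\}-1\{A_k=0\})\prod_{j>k}1\{A_j=d^*_j(H_j)\},$$
$$\tau_k(H_k)=\frac{E[s_kWY\mid H_k]}{E[W_{k-1}\mid H_k]},\qquad d_k^*=1\{\tau_k>0\},\tag{1}$$
with $\tau_k=0$ on censored histories. For $K=2$ these are the blip functions of LvdL.

Fix positive constants $C_k,\beta_k$ and let $\beta=\min_k\beta_k$. The *margin model* $\mathcal M_\beta$ consists of the $P\in\mathcal M$ such that
$$P(0<|\tau_k|\le x)\le C_kx^{\beta_k}\quad\text{for all }x>0\text{ and all }k.\tag{M}$$
This allows any amount of mass at $\tau_k=0$. It corresponds to conditions (MA1) and (MA2) of LvdL. They state (MA2) for one initial treatment only. We impose it for both, since a second-stage error can lose value after either. Below, $C$ denotes a constant depending only on $K$, $\delta$ and the constants in (M).

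Call $d$ *greedy from time $k$* if $d_j=d_j^*$ a.s. on $\{\tau_j\ne0\}$ for all $j\ge k$, and *greedy* if this holds with $k=1$. We use two modifications of an arbitrary rule $d$:

- $d^{[k]}$ follows $d$ before time $k$ and $d^*$ from time $k$ on.
- The *$k$-correction* $\bar d$ replaces $d_j$ by $d_j^*$ on $\{\tau_j\neq0\}$ for $j\ge k$, and changes nothing else. It is greedy from time $k$.

**Lemma 1.** *For $P\in\mathcal M$, the regret $r_k(d)=\Psi_{d^{[k]}}(P)-\Psi_d(P)$ satisfies*
$$r_k(d)=\sum_{j\ge k}E\big[I_{d,j-1}W_{j-1}|\tau_j|\,1\{d_j\ne d_j^*\}\big],\tag{2}$$
$$P(I_d\ne I_{\bar d})\le\sum_{j\ge k}P(0<|\tau_j|\le x)+r_k(d)/x\qquad(x>0).\tag{3}$$
*If $P\in\mathcal M_\beta$, then $P(I_d\ne I_{\bar d})\le C\,r_k(d)^{\beta/(1+\beta)}$.*

Thus greedy rules are optimal, and every optimal rule has a.s. the same $I_d$ as a greedy rule. We call $(d,d')$ a *tied pair* if, for some $k$, the two rules agree before time $k$ and both are greedy from time $k$. By (2), they have the same mean outcome.

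## 2 Efficient Influence Curve of the Optimal Mean Outcome at Exceptional Laws

We first recall the influence curve for a fixed rule. Let $Q^d_{K+1}=Y$ and $Q_k^d(X_k)=E[Q^d_{k+1}\mid X_k,A_k=d_k(H_k)]$, with $Q_k^d=0$ after censoring. The efficient influence curve of $\Psi_d$ is $D_d=f_d-\Psi_d(P)$, where
$$\begin{aligned}f_d&=Q_1^d+\sum_{k=1}^KI_{d,k}W_k(Q^d_{k+1}-Q^d_k)\\&=I_dWY-\sum_{k=1}^K(I_{d,k}W_k-I_{d,k-1}W_{k-1})Q_k^d.\end{aligned}\tag{4}$$

The map $\Pi u=u-\sum_k\{E[u\mid X_k,A_k]-E[u\mid X_k]\}$ is the orthogonal projection that removes the scores for $g$. Let $\mathcal T=\{h:\Pi h=h,\ Ph=0\}$. We have $f_d=\Pi(I_dWY)$, so $D_d\in\mathcal T$ and
$$|f_d|\le C,\qquad \|D_d-D_{d'}\|\le\|f_d-f_{d'}\|\le C\,P(I_d\ne I_{d'})^{1/2}.\tag{5}$$
If the $Q_k^d$, $k\le K$, in (4) are replaced by arbitrary bounded functions of $X_k$, the result still has mean $\Psi_d(P)$ and projection $f_d$. This is because each term of the last sum has mean zero given $X_k$.

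At a general law, two sets take the place of the single curve $D_{d^*}$:
$$\mathcal C=\overline{\operatorname{conv}}\{D_d:d\text{ greedy}\},\qquad \mathcal S=\overline{\operatorname{span}}\{D_d-D_{d'}:(d,d')\text{ a tied pair}\}.$$
Let $D^c$ be the element of least norm in $\mathcal C$, and let $D^\circ$ be the element of least norm in $D_{d^*}+\mathcal S$. Thus $D^\circ$ is $D_{d^*}$ minus its projection on $\mathcal S$. Since $\mathcal C\subset D_{d^*}+\mathcal S$,
$$\sigma_\circ:=\|D^\circ\|\ \le\ \sigma_c:=\|D^c\|\ \le\ \|D_d\|\quad\text{for every optimal }d.$$
At a nonexceptional law, $D^\circ=D^c=D_{d^*}$.

A *path* is a family $P_t$, $t\downarrow0$, that is differentiable in quadratic mean at $P$. Some statements use the following condition, for a constant $c>0$:
$$\operatorname{Var}(Y\mid X_K,A_K)\ge c\quad\text{a.s. on }\{A_K\ne\dagger\}.\tag{V}$$

**Theorem 1.**

*(a) At every $P\in\mathcal M$, along every path in $\mathcal M$ with score $h$,*
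$$\lim_{t\downarrow0}\frac{\Psi(P_t)-\Psi(P)}t=\sup_{D\in\mathcal C}\langle D,h\rangle .$$
*Hence $\Psi$ is pathwise differentiable at $P$ in $\mathcal M$ if and only if $\mathcal C$ is a singleton.*

*(b) In $\mathcal M_\beta$, the parameter $\Psi$ is pathwise differentiable at every law, and $D^\circ$ is a gradient. If $P,P'\in\mathcal M_\beta$ are at Hellinger distance $\varepsilon$ and $d$ is greedy under $P$, then*
$$|\Psi(P')-\Psi(P)-P'D_d|\le C\varepsilon^{(2+2\beta)/(2+\beta)}.\tag{6}$$

*(c) Suppose that $P$ satisfies (V), and satisfies (M) with constants strictly smaller than the $C_k$. Then $D^\circ$ lies in the closure of a linear space of scores of paths in $\mathcal M_\beta$. It is therefore the efficient influence curve in $\mathcal M_\beta$.*

Part (a) contains Theorem 22.2 of LvdL under strong positivity. Under (c), the convolution and local asymptotic minimax theorems apply (van der Vaart 1998, Theorems 25.20 and 25.21). The limit law of every regular estimator in $\mathcal M_\beta$ is a convolution with $N(0,\sigma_\circ^2)$, and every estimator has local asymptotic minimax squared error risk at least $\sigma_\circ^2$.

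The mechanism behind (b) is that a small perturbation which breaks a tie creates a mass of small nonzero blips, and (M) forbids this. Ties therefore persist locally, and they act as moment restrictions.

In the larger model $\mathcal M$ there is still a sharp bound for lower confidence limits. Let $z=\Phi^{-1}(1-\alpha)$. Call $\ell_n$ *locally valid at $P$* if, along every path in $\mathcal M$ through $P$,
$$\limsup_n P^n_{1/\sqrt n}\{\ell_n>\Psi(P_{1/\sqrt n})\}\le\alpha .$$

**Theorem 2.** *Let $P\in\mathcal M$ and $\sigma_c>0$. Every $\ell_n$ that is locally valid at $P$ satisfies*
$$\limsup_nP^n\{\ell_n>\psi-x/\sqrt n\}\le\Phi(x/\sigma_c-z)\quad\text{for all }x\ge0.\tag{7}$$

When the rules may use the whole history, the two bounds coincide and are given by a backward recursion.

**Theorem 3.** *Suppose that $V_k=X_k$ for all $k$ and that (V) holds. Let $U_k=Q_k^{d^*}$. Let $\mathcal A_k=\{0,1\}$ if $\tau_k=0$ and $\mathcal A_k=\{d_k^*\}$ otherwise. On uncensored histories, starting from $S_{K+1}=0$, define for $a\in\mathcal A_k$*
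$$v_k(a)=E[(U_{k+1}-U_k)^2+S_{k+1}\mid X_k,A_k=a],\qquad S_k=\Big\{\sum_{a\in\mathcal A_k}\frac{g_k(a\mid X_k)}{v_k(a)}\Big\}^{-1}.$$
*Then $\sigma_\circ^2=\sigma_c^2=\operatorname{Var}(U_1)+ES_1$ and*
$$D^\circ=D^c=U_1-\psi+\sum_{k=1}^K(U_{k+1}-U_k)\prod_{j\le k}\frac{1\{A_j\in\mathcal A_j\}S_j}{v_j(A_j)}.$$

The gain can be exponential in $K$. Suppose there are no covariates, each treatment is given with probability $p$, and $Y$ is a fair sign independent of the treatments. The bound is then $1$. The best deterministic optimal rule has variance $\max(p,1-p)^{-K}$. Breaking ties with a fair coin, as softmax smoothing does in the limit, gives $\{4p(1-p)\}^{-K}$.

For a coarser $V$ the two bounds can differ. Take $K=1$, $V$ constant, $g=1/2$ and $Y=\{(1+A)L+\gamma Z\}/3$, where $L$ and $Z$ are independent fair signs and $0<\gamma\le1$. The two constant rules are tied, and
$$9\|pD_1+(1-p)D_0\|^2=(1+p)^2+2\gamma^2\{p^2+(1-p)^2\}.$$
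For $p\in[0,1]$ this is at least $1$, while at $p=-1$ it is $10\gamma^2$. So $\sigma_\circ^2/\sigma_c^2\le10\gamma^2$. For small $\gamma$, no method of breaking ties is efficient in $\mathcal M_\beta$, because efficiency requires a negative weight.

## 3 Statistical Inference for the Optimal Mean Outcome

### 3.1 General Description of the Estimators

Fix an enumeration $\rho^1,\rho^2,\dots$ of the rules whose components are indicators of sets in a countable algebra generating the Borel sets. Under any law, every rule can be approximated in probability by these reference rules.

For a training sample of size $m$, let $N_m\to\infty$ with $N_m\le m$, and put
$$b_m=e^{-\sqrt{\log m}},\qquad \eta_m=1/\log m .$$
The *convex version* of the procedure uses $\lambda_m=1$. The *signed version* uses any $\lambda_m\to\infty$ with $1\le\lambda_m\le\log m$. Split the training sample into four nearly equal parts, and use one part for each step.

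1. **Estimate the blips** by any method, giving $\hat\tau_k(H_k)$. Set $\hat\tau_k=0$ on censored histories.

2. **Detect the ties.** Let $\hat F_k$ be the empirical distribution function of $|\hat\tau_k(H_k)|$, and let
$$\hat\theta_k=\min\{x\ge0:\hat F_k(x)\ge\hat F_k(b_m)-\eta_m\}.$$
For $i\le N_m$ and $k\le K$, form two rules $d^{ik}$ and $\tilde d^{ik}$. Both follow $\rho^i$ before time $k$. At times $j\ge k$, both assign $1\{\hat\tau_j>0\}$ where $|\hat\tau_j|>\hat\theta_j$. Where $|\hat\tau_j|\le\hat\theta_j$, the first assigns $\rho^i_j$ and the second assigns $0$. We call all of these the *listed rules*.

3. **Fit the nuisance functions.** For each listed rule, obtain $\hat f_d$ by inserting estimates $\hat g_k$ and $\hat Q_k^d$ in (4). The estimates are truncated so that $\hat g_k$ obeys the positivity bound $\delta$ and $|\hat Q_k^d|\le1$.

4. **Combine.** Let $\hat f_m$ minimize the empirical variance among the functions
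$$\sum_ip_i\hat f_{d^{i1}}+\sum_{i,k}w_{ik}(\hat f_{d^{ik}}-\hat f_{\tilde d^{ik}}),\qquad p_i\ge0,\quad \sum_ip_i=1,\quad \sum_{i,k}|w_{ik}|\le\lambda_m-1.\tag{8}$$

Now use $J$-fold cross-validation with $J$ fixed. Evaluate at each observation the function $\hat f_m$ fitted without its fold. Let $\psi_n$ and $\sigma_n^2$ be the mean and variance of these $n$ values.

### 3.2 Asymptotic Linearity and Efficiency

Let $e_k=|\hat\tau_k-\tau_k|$. We measure the error of a blip estimate by
$$\Delta_k=\inf_{x>0}\big\{x^{1+\beta_k}+P[e_k1\{e_k>x\}]\big\}\le2\min\Big\{\|e_k\|^{\frac{2(1+\beta_k)}{2+\beta_k}},\ \|e_k\|_\infty^{1+\beta_k}\Big\}.\tag{9}$$
The inequality follows on taking $x=\|e_k\|^{2/(2+\beta_k)}$ or $x=\|e_k\|_\infty$. Its right side is, up to a constant, the bound that Theorem 22.5 of LvdL gives for the plug-in rule. The next lemma obtains the same bound simultaneously for every way of breaking the detected ties. It also shows that few ties are missed.

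**Lemma 2.** *Let $P\in\mathcal M_\beta$ and $E_k=\{\tau_k\ne0\}\cap\{|\hat\tau_k|\le\hat\theta_k\text{ or }\hat\tau_k\tau_k<0\}$. For $m\ge C$, with probability at least $1-1/m$, for all $k$,*
$$P[|\tau_k|1_{E_k}]\le C\Delta_k,\qquad P(\tau_k=0,\ |\hat\tau_k|>\hat\theta_k)\le2\eta_m+P(e_k>b_m).$$

We use the following conditions.

- **(C1)** $\lambda_m\Delta_k=o_P(m^{-1/2})$ for each $k$.
- **(C2)** $\lambda_m\|\hat g_j-g_j\|=o_P(1)$ for each $j$. For each fixed $i,k,j$ and $d\in\{d^{ik},\tilde d^{ik}\}$, $\|\hat Q_j^d-Q_j^d\|=o_P(1)$.
- **(C3)** $\lambda_m\max_{d\text{ listed}}|P\hat f_d-\Psi_d(P)|=o_P(m^{-1/2})$.

The difference in (C3) is the double robust remainder $R_{1d}$ of LvdL. Both $N_m$ and $\lambda_m$ may grow as slowly as desired. In a SMART with $\hat g=g$, the remainder is zero, and Sect. 6 shows how to meet (C2) with no assumption beyond (M) and (C1).

**Theorem 4.** *Let $P\in\mathcal M_\beta$ and assume (C1)–(C3). Let $D=D^c$ for the convex version and $D=D^\circ$ for the signed version. Then*
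$$\psi_n-\psi=\frac1n\sum_{i=1}^nD(O_i)+o_P(n^{-1/2}),\qquad\sigma_n^2\to\|D\|^2\text{ in probability}.$$
*The signed version is regular at $P$ in $\mathcal M_\beta$, and it is efficient under the conditions of Theorem 1(c). For the convex version, if $\sigma_c>0$, the limit $\ell_n=\psi_n-z\sigma_n/\sqrt n$ is locally valid at $P$ in $\mathcal M$ and attains equality in (7) for every $x$.*

In particular, the Wald interval is asymptotically exact whenever $\|D\|>0$. Under the conditions of Theorem 3, the convex version attains both bounds.

### 3.3 Uniform Coverage in a SMART

For uniform statements, we insert the same fits into the online scheme of Luedtke and van der Laan (2016). Take $\hat g=g$. For $i>16$, let $f_i$ be $\hat f_m$ fitted on the first $m$ observations, where $m$ is the largest power of two below $i$. Let $\hat\sigma_i^2$ be the larger of $c$ and the minimized variance in Step 4. For $i\le16$, take $f_i=I_{\rho^1}WY$ and $\hat\sigma_i=1$. Define
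$$\tilde\sigma_n=\Big(\frac1n\sum_i\hat\sigma_i^{-1}\Big)^{-1},\qquad\tilde\psi_n=\frac{\tilde\sigma_n}n\sum_i\frac{f_i(O_i)}{\hat\sigma_i}.$$

**Theorem 5.** *Consider a SMART and laws that satisfy (V).*

*(a) For the convex version and arbitrary blip and regression estimators, the lower limit $\tilde\psi_n-z\tilde\sigma_n/\sqrt n$ has asymptotic coverage at least $1-\alpha$, uniformly over these laws in $\mathcal M$.*

*(b) For either version, $\sqrt n(\tilde\psi_n-\psi)/\tilde\sigma_n$ converges in law to $N(0,1)$, uniformly over any set of these laws in $\mathcal M_\beta$ on which $\lambda_m\sqrt m\max_kE\Delta_k\to0$ uniformly.*

*(c) At each law in such a set where (C2) holds, $(\tilde\psi_n,\tilde\sigma_n)$ satisfies the conclusions of Theorem 4.*

## 4 Discussion

At a nonexceptional law, the optimal mean outcome is exactly as hard to estimate as the mean outcome under the optimal rule treated as given. At an exceptional law it can be strictly easier. If a lower confidence limit must remain valid under all local perturbations, the best attainable variance is $\sigma_c^2$, which comes from randomizing among optimal rules. If validity is required only over laws that obey the margin condition, the best attainable variance is $\sigma_\circ^2$, which comes from using the ties as control variates.

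Theorem 2 shows that any gain from $\sigma_c$ to $\sigma_\circ$ must rely on the margin condition. An analyst who doubts that condition should use the convex version, whose online lower limit in a SMART remains valid without it. Our two-sided guarantees do not extend to sequences of near-ties that violate (M).

We have assumed strong positivity and nested summaries throughout, and we have used (V) to prove that $\sigma_\circ$ cannot be improved. The estimators are of one-step form and are not substitution estimators. We have not studied their finite-sample performance.

## 5 Proofs

*Proof (Lemma 1).* With $d^{[K+1]}=d$, we have
$$I_{d^{[j+1]}}-I_{d^{[j]}}=I_{d,j-1}(d_j-d_j^*)s_j .$$
By nestedness, the factor multiplying $s_j$ is a function of $H_j$. Multiply by $WY$, take expectations using (1), and sum over $j\ge k$. This gives (2).

If $I_d\ne I_{\bar d}$, the subject follows one of the two rules throughout. At the first time $j$ at which the rules disagree, we then have $I_{d,j-1}=1$, $\tau_j\ne0$ and $d_j\ne d_j^*$. On this event $W_{j-1}\ge1$. Splitting according to whether $|\tau_j|\le x$ gives (3). For the last claim take $x=(r_k(d)/2)^{1/(1+\beta)}\le1$, or let $x\downarrow0$ if $r_k(d)=0$. ∎

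The proof of Theorem 1 uses a uniform expansion for fixed rules. We take versions of $g$ and $Q^d$ that obey their bounds everywhere. For two laws, let $\varepsilon^2=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 3.** *For $P,P'\in\mathcal M$, bounded $u$, and every rule $d$, with $f_d$ computed under $P$,*
$$|(P'-P)u|\le\varepsilon(2\|u\|_{L^2(P')}+\varepsilon\sup|u|),\tag{10}$$
$$|\Psi_d(P')-P'f_d|\le C\varepsilon^2.\tag{11}$$

*Proof (Lemma 3).* By Cauchy–Schwarz, $|(P'-P)u|\le\varepsilon(\|u\|_{L^2(P)}+\|u\|_{L^2(P')})$. The two norms differ by at most $\varepsilon\sup|u|$. This proves (10).

Let $\xi=(g_k'-g_k)(a\mid X_k)$ and $u=\xi\{1\{A_k=a\}-g_k(a\mid X_k)\}$. Then $Pu=0$, $P'u=P'\xi^2$ and $|u|\le|\xi|\le1$. So (10) gives $\|\xi\|_{L^2(P')}\le3\varepsilon$, and hence $\|W_k-W_k'\|_{L^2(P')}\le C\varepsilon$.

Replacing each $W_k$ by $W_k'$ in (4) gives a function with $P'$-mean $\Psi_d(P')$. Therefore
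$$P'f_d-\Psi_d(P')=\sum_kP'\big[I_{d,k}(W_k-W_k')(Q^d_{k+1}-Q^d_k)\big].$$
Each integrand has $P$-mean zero, by conditioning on $(X_k,A_k)$. Applying (10) to it proves (11). ∎

*Proof (Theorem 1(a)).* Along a path, $\varepsilon=O(t)$ and $(dP_t-dP)/t\to h\,dP$ in total variation. By (5) and (11),
$$\Psi_d(P_t)=\Psi_d(P)+t\langle D_d,h\rangle+o(t)\quad\text{uniformly in }d.\tag{12}$$
Taking $d$ greedy shows that the lower limit of the difference quotient is at least the stated supremum.

For the reverse inequality, let $d_t$ be optimal under $P_t$, and let $\bar d_t$ be its $1$-correction under $P$. By (12), the regret of $d_t$ under $P$ is $O(t)$. Letting $t\to0$ and then $x\to0$ in (3), and using (5), gives $\|D_{d_t}-D_{\bar d_t}\|\to0$. Hence
$$\Psi(P_t)\le\Psi(P)+t\langle D_{\bar d_t},h\rangle+o(t),$$
which proves the formula.

For bounded $h\in\mathcal T$, let $h_1=E[h\mid X_1]$ and $h_k=E[h\mid X_k]-E[h\mid X_{k-1},A_{k-1}]$ for $2\le k\le K+1$. The density
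$$q_t^0=\prod_{k=1}^{K+1}(1+th_k)\tag{13}$$
with respect to $P$ defines a path in $\mathcal M$ with score $h$ and unchanged $g$. If the derivative is linear in $h$, then using $h$ and $-h$ shows that $\langle D,h\rangle$ is constant over $D\in\mathcal C$. Bounded elements are dense in $\mathcal T$, as one sees by truncating, projecting and centering. Since $\mathcal C\subset\mathcal T$, the set $\mathcal C$ is a singleton. The converse is immediate. ∎

*Proof (Theorem 1(b)).* Let $d$ be greedy from time $k$ under $P$. Let $r'$ be its regret $r_k(d)$ under $P'$, and let $\bar d$ be its $k$-correction under $P'$. By (2) under each of the two laws,
$$\Psi_{\bar d}(P')-\Psi_d(P')=r',\qquad\Psi_{\bar d}(P)-\Psi_d(P)\le0 .$$
Write $f'$ for (4) computed under $P'$. Apply (11) with the laws exchanged, and then (10), (5) and Lemma 1 under $P'$. This gives
$$r'\le(P'-P)(f'_{\bar d}-f'_d)+C\varepsilon^2\le C\varepsilon\,(r')^{\beta/(2+2\beta)}+C\varepsilon^2 .$$
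Solving for $r'$ yields
$$0\le r'\le C\varepsilon^{(2+2\beta)/(2+\beta)}.\tag{14}$$

For $k=1$ we have $r'=\Psi(P')-\Psi_d(P')$, so (11) gives (6). The exponent in (14) exceeds one. By (12), $D_d$ is therefore a gradient in $\mathcal M_\beta$ for every greedy $d$.

If $(d,d')$ is a tied pair under $P$, then $\Psi_d(P')-\Psi_{d'}(P')$ is a difference of two regrets that obey (14). Along a path in $\mathcal M_\beta$ it is $o(t)$, so (12) gives $\langle D_d-D_{d'},h\rangle=0$. Every score is thus orthogonal to $\mathcal S$, and $D^\circ$ is also a gradient. ∎

*Proof (Theorem 1(c)).* We construct paths that preserve the sign of every blip exactly. Define linear maps
$$B_ku=E[u\,s_kWY\mid H_k],$$
which are bounded on $L^2(P)$ and on $L^\infty(P)$. Put $\omega_k=E[W_{k-1}\mid H_k]$. On uncensored histories $\omega_k\ge1$, and $B_k1=\omega_k\tau_k$.

*Step 1: a right inverse.* Let $u_k(H_k)$, $k\le K$, be functions that vanish on censored histories. Define $R(u_1,\dots,u_K)$ to be zero on $\{A_K=\dagger\}$, and otherwise
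$$R(u_1,\dots,u_K)=\frac{Y-E[Y\mid X_K,A_K]}{\operatorname{Var}(Y\mid X_K,A_K)}\sum_{j=1}^K\frac{u_j}{\omega_j}(A_j-d_j^*).$$
By (V), $R$ is bounded on $L^2$ and on $L^\infty$. Its values have mean zero given $(X_K,A_K)$, so they lie in $\mathcal T$. Moreover,
$$B_kR(u_1,\dots,u_K)=\sum_jE\Big[\frac{u_j}{\omega_j}(A_j-d_j^*)s_kW\,\Big|\,H_k\Big]=u_k .$$
Indeed, the terms with $j>k$ vanish because $s_k\neq0$ forces $A_j=d_j^*$. The terms with $j<k$ vanish because the factor multiplying $s_kW$ is a function of $H_k$ and $E[s_kW\mid X_k]=0$. For $j=k$, use $E[(A_k-d_k^*)s_kW\mid X_k]=W_{k-1}$.

*Step 2: paths.* Let $\mathcal H$ be the linear space of bounded $h\in\mathcal T$ for which each $|B_kh|$ is at most a constant multiple of $|\tau_k|$. For $h\in\mathcal H$, take $q_t^0$ from (13) and put
$$y_t=q_t^0-1-th,\qquad q_t=q_t^0-R(B_1y_t,\dots,B_Ky_t).$$
Then $q_t=1+th+O(t^2)$ in supremum norm. The correction does not alter the law of $(X_K,A_K)$. So, for small $t$, $dP_t=q_t\,dP$ is a path in $\mathcal M$ with score $h$ and unchanged $g$. By Step 1, $B_kq_t=\omega_k\tau_k+tB_kh$.

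Suppose that the blips after time $k$ have the same signs, including zero, under $P_t$ as under $P$. Then $s_k$ is unchanged, and (1) gives
$$\tau_k(P_t)=\frac{B_kq_t}{E[q_tW_{k-1}\mid H_k]}=\tau_k\{1+O(t)\},$$
uniformly over uncensored histories. By backward induction this holds for all $k$. Hence $P_t$ satisfies (M) with the constants of $P$ multiplied by $1+O(t)$. It belongs to $\mathcal M_\beta$ for small $t$.

*Step 3: density.* Let $h\in\mathcal T$ be orthogonal to $\mathcal S$, as $D^\circ$ is. Fix treatments $a_1,\dots,a_{k-1}\in\{0,1\}$ and a set $G$ of values of $H_k$ with these past treatments and with $\tau_k=0$. Let $d$ assign these treatments before time $k$, assign $1$ on $G$, and otherwise follow $d^*$. Then $(d,d^{[k]})$ is a tied pair, and $I_d-I_{d^{[k]}}=1_Gs_k$. Therefore
$$0=\langle\Pi(1_Gs_kWY),h\rangle=E[1_GB_kh].$$
It follows that $B_kh=0$ a.s. on $\{\tau_k=0\}$.

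Take bounded $h^l\in\mathcal T$ converging to $h$, and let $u_k^l=1\{|\tau_k|\le1/l\}B_kh^l$. The function $h^l-R(u_1^l,\dots,u_K^l)$ belongs to $\mathcal H$, since its image under $B_k$ is bounded and vanishes where $|\tau_k|\le1/l$. Also,
$$\|u_k^l\|\le C\|h^l-h\|+\|1\{0<|\tau_k|\le1/l\}B_kh\|\to0 .$$
So $h$ lies in the closure of $\mathcal H$. ∎

*Proof (Theorem 2).* Fix $x'>x$ and let $h=-x'D^c/\sigma_c^2$. By (5), this is a bounded element of $\mathcal T$. The minimum norm property gives $\langle D,D^c\rangle\ge\sigma_c^2$ for $D\in\mathcal C$, with equality at $D^c$. Along the path (13), Theorem 1(a) therefore gives
$$\sqrt n\{\Psi(P_{1/\sqrt n})-\psi\}\to-x'.$$
So the test that rejects when $\ell_n>\psi-x/\sqrt n$ has asymptotic level at most $\alpha$ under $P^n_{1/\sqrt n}$. By local asymptotic normality and the Neyman–Pearson lemma, its asymptotic power under $P^n$ is at most $\Phi(\|h\|-z)=\Phi(x'/\sigma_c-z)$. Let $x'\downarrow x$. ∎

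*Proof (Theorem 3).* By (V) and backward induction, $v_k\ge c$ and $S_k\ge c$. Since the rules see the whole history, $E[U_{k+1}\mid X_k,A_k=a]=U_k$ for $a\in\mathcal A_k$. Thus $Q_j^d=U_j$ for $j\ge k$ whenever $d$ is greedy from time $k$.

Define probabilities $\pi_k(a)=1\{a\in\mathcal A_k\}S_kg_k(a\mid X_k)/v_k(a)$, and set
$$Z^\pi_{K+1}=0,\qquad Z_k^\pi=\frac{\pi_k(A_k)}{g_k(A_k\mid X_k)}(U_{k+1}-U_k+Z^\pi_{k+1}).$$
For $d$ greedy from time $k$, define $Z_k^d$ in the same way, with $1\{a=d_j\}$ in place of $\pi_j(a)$. Both $Z_k^\pi$ and $Z_k^d$ have mean zero given $X_k$.

The function in the theorem is $D^\pi=U_1-\psi+Z_1^\pi$. It is the average of $D_d$ over the greedy rules $d_k=1\{\zeta_k<\pi_k(1)\}$, with independent uniform $\zeta_k$. Hence $D^\pi\in\mathcal C$.

Backward induction gives, on uncensored histories,
$$E[Z_k^\pi Z_k^d\mid X_k]=\frac{\pi_k(d_k)}{g_k(d_k\mid X_k)}v_k(d_k)=S_k,$$
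which does not depend on $d$. For a pair tied from time $k$,
$$D_d-D_{d'}=I_{d,k-1}W_{k-1}(Z_k^d-Z_k^{d'}).$$
Also, $D^\pi$ is an affine function of $Z_k^\pi$ with coefficients determined by $X_k$. Conditioning on $X_k$ shows that $D^\pi\perp\mathcal S$. Therefore $D^\pi=D^\circ=D^c$, and $\|D^\pi\|^2=\langle D^\pi,D_{d^*}\rangle=\operatorname{Var}(U_1)+ES_1$. ∎

*Proof (Lemma 2).* Fix $k$. In this proof we drop the indices $k$ and $m$, so that $\beta$ stands for $\beta_k$. Let $F(x)=P(|\hat\tau|\le x)$. For large $m$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup|\hat F-F|\le\eta/4$ with probability at least $1-1/(Km)$. Work on this event. Take $m$ large enough that also $P(0<|\tau|\le2b)\le\eta/4$ and $4b^\beta\le\eta$.

Let $q=\min\{x\ge0:P(e>x)\le\eta/4\}$. We claim that $\hat\theta\le\min(b,q)$. The bound by $b$ holds by definition. Suppose $q<b$. If $q<|\hat\tau|\le b$ and $e\le q$, then $0<|\tau|\le2b$. Hence $F(b)-F(q)\le\eta/2$, so $\hat F(b)-\hat F(q)\le\eta$. This proves the claim.

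Fix $x>0$ and let $T=P[e1\{e>x\}]$. Markov's inequality gives $q\le\max(x,4T/\eta)$. Thus
$$\hat\theta^{1+\beta}\le x^{1+\beta}+4b^\beta T/\eta\le x^{1+\beta}+T .$$
On $E_k$ we have $0<|\tau|\le e+\hat\theta$. So either $|\tau|\le2\max(x,\hat\theta)$, or else $e>x$ and $|\tau|\le2e$. By (M),
$$P[|\tau|1_{E_k}]\le C\max(x,\hat\theta)^{1+\beta}+2T\le C(x^{1+\beta}+T).$$
Taking the infimum over $x$ proves the first bound. For the second,
$$P(\tau=0,\ |\hat\tau|>\hat\theta)\le P(e>b)+F(b)-F(\hat\theta)\le P(e>b)+3\eta/2 .\qquad∎$$

*Proof (Theorem 4).* Let $\mathcal K=\mathcal C$ for the convex version and $\mathcal K=D_{d^*}+\mathcal S$ for the signed version. In both cases $\mathcal K$ is closed and convex, and $D$ is its element of least norm. Norms and variances of fitted functions are computed under $P$, with the training data held fixed.

*Step 1: bias.* At times $j\ge k$, the rules $d^{ik}$ and $\tilde d^{ik}$ can choose a strictly inferior treatment only on $E_j$. On the event of Lemma 2, (2) therefore gives $r_k(d)\le C\sum_j\Delta_j$ for all of them. The coefficients in (8) have absolute sum at most $2\lambda_m$, and the two members of each pair have the same $d^{[k]}$. On that event,
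$$|P\hat f_m-\psi|\le C\lambda_m\Big\{\sum_j\Delta_j+\max_{d\text{ listed}}|P\hat f_d-\Psi_d(P)|\Big\},\tag{15}$$
which is $o_P(m^{-1/2})$.

*Step 2: closeness to $\mathcal K$.* In the selected combination (8), replace each $\hat f_d$ by $D_{\bar d}$, using the $k$-correction for $d^{ik}$ and $\tilde d^{ik}$. Call the result $\bar D_m$. The corrected $d^{i1}$ are greedy and the corrected pairs are tied, so $\bar D_m\in\mathcal K$. The same combination of the $f_{\bar d}$ equals $\psi+\bar D_m$.

By the remark after (5), $\|\Pi\hat f_d-f_d\|\le C\sum_j\|\hat g_j-g_j\|$ for all listed rules. By (5), Lemma 1 and Step 1, $\max_d\|f_d-f_{\bar d}\|=O_P(m^{-\beta/(4+4\beta)})$. Using (C2), (15) and $\lambda_m\le\log m$, we obtain
$$\|\Pi\hat f_m-P\hat f_m-\bar D_m\|=o_P(1).\tag{16}$$

*Step 3: an upper bound for the variance.* By (C1), with probability tending to one there is an $x$ with $x^{1+\beta_j}+P[e_j1\{e_j>x\}]\le m^{-1/2}$. For large $m$ this forces $x<b_m$, and so $P(e_j>b_m)\le m^{-1/2}/b_m\to0$. On the event of Lemma 2 we also have $P(E_j)\le C_jy^{\beta_j}+C\Delta_j/y$ for every $y>0$, so $P(E_j)=o_P(1)$.

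Together with the second bound of Lemma 2, these facts show that for fixed $i,k$ the rules $d^{ik}$ and $\tilde d^{ik}$ converge in probability to fixed rules. The limits are obtained by replacing $(\hat\tau_j,\hat\theta_j)$ by $(\tau_j,0)$. By (C2) and (5), each corresponding $\hat f_d$ converges in $L^2(P)$, in probability, to the function (4) of the limit rule.

If $d$ is greedy from time $k$ and $\rho^i$ approximates $d$, these limit rules approximate $d$ and $d^{[k]}$. The differences $D_d-D_{d^{[k]}}$ span a dense subspace of $\mathcal S$. So $D$ can be approximated arbitrarily well by a fixed finite combination of the form (8), built from the influence curves of the limit rules, with $w=0$ in the convex case. The coefficients of such a combination are feasible for large $m$.

Condition on the first three parts of the training sample. Apply Hoeffding's inequality and a union bound to the at most $2Km$ bounded functions $\hat f_d$ and to their pairwise products. This gives
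$$E\sup_{f\text{ in }(8)}|\widehat{\operatorname{Var}}f-\operatorname{Var}f|\le C\lambda_m^2\sqrt{(\log m)/m}\to0.\tag{17}$$
It follows that $\operatorname{Var}\hat f_m\le\|D\|^2+o_P(1)$.

*Step 4: convergence.* By (16) and Step 3, $\|\bar D_m\|=O_P(1)$. Pythagoras' theorem, (16) and the minimum norm property give
$$\begin{aligned}\operatorname{Var}\hat f_m&=\|\bar D_m\|^2+\|\hat f_m-\Pi\hat f_m\|^2+o_P(1)\\&\ge\|D\|^2+\|\bar D_m-D\|^2+\|\hat f_m-\Pi\hat f_m\|^2+o_P(1).\end{aligned}$$
Comparing with Step 3, and using (15) and (16), we conclude that
$$\|\hat f_m-\psi-D\|=o_P(1).\tag{18}$$

Given a training sample, Chebyshev's inequality and (18) show that the centered validation mean of $\hat f_m-\psi-D$ is $o_P(n^{-1/2})$. Its expectation is $o_P(n^{-1/2})$ by (15). Summing over the $J$ folds proves the expansion. Markov's inequality, (18) and the law of large numbers give $\sigma_n^2\to\|D\|^2$.

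Finally, take a path with score $h$. By Le Cam's third lemma and Theorem 1(a), under $P^n_{1/\sqrt n}$,
$$\sqrt n\{\psi_n-\Psi(P_{1/\sqrt n})\}\rightsquigarrow N\Big(\langle D,h\rangle-\sup_{D'\in\mathcal C}\langle D',h\rangle,\ \|D\|^2\Big).$$
For paths in $\mathcal M_\beta$ we have $h\perp\mathcal S$, so the mean is zero, which is regularity. For $D=D^c$ the mean is never positive, which gives local validity. Equality in (7) follows from the normal limit under $P$. ∎

*Proof (Theorem 5).* Write
$$\frac{\sqrt n(\tilde\psi_n-\psi)}{\tilde\sigma_n}=\frac1{\sqrt n}\sum_i\frac{f_i(O_i)-Pf_i}{\hat\sigma_i}+\frac1{\sqrt n}\sum_i\frac{Pf_i-\psi}{\hat\sigma_i}.\tag{19}$$
Each $f_i$ equals $uWY$ plus a function of $(X_K,A_K)$, where $u$ is an affine combination of indicators $I_d$. Since $E[uW]=1$, condition (V) gives $\operatorname{Var}f_i\ge cE[u^2W^2]\ge c$. By (17), $E|\hat\sigma_i^2-\operatorname{Var}f_i|\to0$ uniformly in $P$.

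The first sum in (19) is thus a martingale with increments $O(n^{-1/2}\log n)$ and total conditional variance tending to one in mean. By the martingale central limit theorem, it converges to $N(0,1)$ along every sequence of laws.

For the convex version, $Pf_i$ is an average of values of rules, so $Pf_i\le\psi$. This proves (a).

Under the hypothesis of (b), Lemma 2 and (15) give
$$E|P\hat f_m-\psi|\le C\lambda_m\Big(\sum_kE\Delta_k+1/m\Big)=o(m^{-1/2})$$
uniformly. The second sum in (19) then tends to zero in mean, uniformly. This proves (b).

For (c), relations (17) and (18) give $\hat\sigma_i\to\|D\|$ and $\operatorname{Var}(f_i-D)\to0$ in probability. The minimized empirical variance is bounded, since $w=0$ is feasible. So (17) also makes $\operatorname{Var}f_i$ uniformly integrable. Hence $E\operatorname{Var}(f_i/\hat\sigma_i-D/\|D\|)\to0$. By orthogonality of martingale increments, the first sum in (19) equals $n^{-1/2}\sum_iD(O_i)/\|D\|+o_P(1)$. The $\hat\sigma_i^{-1}$ are bounded, so $\tilde\sigma_n\to\|D\|$ in probability. This gives the expansion, and the other conclusions follow as in Theorem 4. ∎

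## 6 Fitting the Estimators in a SMART

We give regression fits that satisfy (C2) under (M) and (C1) alone. Take $\hat g=g$. For each listed rule $d$ and each time $j$, form the bounded response
$$Y_j^d=Y\prod_{l\ge j}\frac{1\{A_l=d_l(H_l)\}}{g_l(A_l\mid X_l)},$$
whose conditional mean given $X_j$ is $Q_j^d$. On the third part of the training sample, regress $Y_j^d$ on $X_j$ by nearest neighbors, and truncate the fit to $[-1,1]$. Let the number of neighbors tend to infinity and be $o(m)$, and share weights evenly among tied distances.

Stone (1977) proves two facts about these weights $\kappa_i(x)$, for every Euclidean covariate distribution. The regression estimator is $L^2$-consistent. Also, $E\sum_i\kappa_i(X)u(X_i)$ is at most a dimension-dependent multiple of $Eu(X)$, for every $u\ge0$.

Fix the indices of a listed rule $d$, and let $d^\infty$ be its limit from Step 3 of the proof of Theorem 4. That convergence did not use (C2). Condition on the first two parts of the training sample. By Jensen's inequality and Stone's second fact, the mean squared difference between the fits for $d$ and for $d^\infty$ is at most a multiple of $\|Y_j^d-Y_j^{d^\infty}\|^2=o_P(1)$. The same bound holds for $\|Q_j^d-Q_j^{d^\infty}\|^2$. Stone's first fact, applied to $d^\infty$, now gives (C2).

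Step 4 of the procedure is a convex quadratic program in $(K+1)N_m$ variables. Its only input is the empirical covariance matrix of the $\hat f_d$.

## 7 Notes and Further Reading

Exceptional laws were identified by Robins (2004). Hirano and Porter (2012) show that nondifferentiability rules out regular estimation. For one time point, Luedtke and van der Laan (2016) characterize pathwise differentiability of the optimal value in the nonparametric model. Theorem 1(a) extends their characterization by a standard envelope argument, as in Shapiro (1991). Parts (b) and (c) are consistent with these negative results because they concern the smaller model $\mathcal M_\beta$.

Valid intervals at exceptional laws come from online estimation (Luedtke and van der Laan 2016), subagging (Shi et al. 2020) and softmax smoothing (Whitehouse et al. 2026; Lu et al. 2026). These methods evaluate deterministic or randomized rules. The softmax limits correspond to uniform tie-breaking, and neither of those two papers claims efficiency for the optimal value at ties. Fava (2026) and He and Yan (2026) study cross-fitting when the fitted rule does not converge.

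The closest work is that of Xu and Guo (2025). For one time point, they use adaptive smoothing to attain a variance lower bound within a class of robust asymptotically linear unbiased estimators. The idea of weighting tied treatments so as to minimize variance should be credited to them. The results here cover any number of time points and coarse summaries $V$, and the lower bounds do not assume asymptotic linearity. To our knowledge, differentiability on the margin model, the two distinct bounds $\sigma_\circ$ and $\sigma_c$, and their attainment have not been published before.

Several tools are borrowed. Identity (2) and the outcome shifts in the proof of Theorem 1(c) follow the regret and blip parametrizations of Murphy (2003) and Robins (2004). The margin calculation in Lemma 2 builds on Audibert and Tsybakov (2007) and LvdL. Song et al. (2015) detect null effects by penalization in parametric $Q$-learning. Liu et al. (2021) gain efficiency for optimal regimes by projecting on restrictions implied by a known absence of direct effects, whereas here the null effects must be located from the data. Rieder (2000) develops related one-sided bounds over tangent cones. Choosing an estimator by its empirical variance follows Rubin and van der Laan (2008).
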